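# Variance-Adaptive Bandits for Every Hypothesis Class: A Universal Confidence Set and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandits admit regret bounds that scale with the unknown total variance $\Lambda$ of the noise, and Jun and Kim (2024) asked whether general hypothesis classes do as well. We answer this question for every class on a fixed arm set, in two respects. First, we exhibit one confidence set that is sufficient for all classes, with a radius that involves no dimension or covering number. For every class, the minimax regret under martingale noise with a given total budget equals, up to logarithmic factors, the minimax regret against an adversary who only has to keep the truth in this set. This determines, class by class, the best constant $A$ in a regret bound $A\sqrt{R^2+\Lambda}$, where $R$ is the noise range. Second, we determine the worst-case price of not knowing the noise level. Any algorithm with regret $A\sigma\sqrt n+B$ at every known level $\sigma$ can be converted, as a black box, into one with regret $\tilde O(A\sqrt{\bar\Lambda}+(A^2BR^2n)^{1/3}+B)$ under unknown and adversarially changing variances, where $\bar\Lambda$ sums the largest variance of each round. The $n^{1/3}$ term is necessary, so full variance adaptivity fails for some classes that are easy when the noise level is known.

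## 1 Introduction

In a structured bandit problem, the learner knows an arm set $\mathcal X$ and a class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$. In each round $t=1,\ldots,n$ it pulls an arm $x_t$ and sees
$$y_t=f(x_t)+\eta_t,$$
where $f\in\mathcal F$ is unknown and $\eta_t$ is noise. With $\Delta(x):=\max f-f(x)$, the regret is
$$\mathrm{Reg}_n:=\sum_{t=1}^n\Delta(x_t).$$

Most algorithms take a noise level as input and pay for that input even when the actual noise is much smaller. For $d$-dimensional linear classes this can be avoided. If the noise is centered, bounded by $R$, and has unknown conditional variances $\sigma_t^2$, then regret
$$\tilde O\big(d\sqrt{R^2+\Lambda}+d\big),\qquad \Lambda:=\sum_{t=1}^n\sigma_t^2, \tag{1}$$
is attainable (Zhao et al., 2023; Jun and Kim, 2024). Jun and Kim obtain (1) from a variance-adaptive confidence set and allow the variance to depend on the arm and on the past. They ask whether such bounds hold for more general classes.

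Existing extensions give sufficient conditions in terms of the eluder dimension and $\log|\mathcal F|$ (Jia et al., 2024; Pacchiano, 2025). They leave two questions open. Which classes admit a bound like (1)? And must a class that is easy at a known noise level remain easy at an unknown one?

Our first result answers the first question. We introduce a least-squares confidence set that weights each batch of samples by the *square* of its size. Its radius is $\tilde O(R^2+\Lambda)$ for every class. We then show that membership of $f$ in this set is the only property of the noise that a bound like (1) ever needs. Precisely, let $D_n(V)$ be the minimax regret when an adversary chooses the rewards freely, subject to keeping $f$ in the set of radius $V$. Then the best constant in front of $\sqrt{R^2+\Lambda}$ is $D_n(R^2)/R$, up to logarithms in $n$. No factor of $\log|\mathcal F|$ or $\log|\mathcal X|$ separates the upper and lower bounds. We present this in Section 2.

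Our second result answers the second question. Let $\bar\Lambda\ge\Lambda$ be the sum over rounds of the largest variance of any arm. Consider all problems whose regret at every known noise level $\sigma$ is $\tilde O(\sigma\sqrt n+1)$. For $R=1$, the table gives the best guarantee available for all of them when the variances are unknown. Each entry is tight up to logarithmic factors.

| Arm set | Variance measured by | Regret |
|---|---|---|
| fixed | noisiest arm of each round | $\sqrt{\bar\Lambda}+n^{1/3}$ |
| fixed | pulled arm | $\min\{((1+\Lambda)n)^{1/3},\sqrt n\}$ |
| changing | either | $\sqrt n$ |

One black-box reduction attains the first two rows simultaneously. The last row shows that a fixed arm set is needed for any general guarantee of this kind. We present these results in Section 3, discuss related work in Section 4, and conclude in Section 5. All proofs are in the appendix.

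**Preliminaries.** The set $\mathcal X$ is countable, each $f\in\mathcal F$ attains its maximum, and $n\ge2$. Learners may randomize.

An *environment* is a randomized procedure that knows $f$ and sees past arms and rewards, but not the learner's private coins. Before round $t$ it fixes a law of $\eta_t$ for each arm. It is *centered* if all these laws have mean zero. We write $\sigma_t^2$ for the variance of the pulled arm's law and $\bar\sigma_t^2$ for the supremum of the variances over arms. We set $\Lambda_t:=\sum_{u\le t}\sigma_u^2$, so that $\Lambda=\Lambda_n$, and $\bar\Lambda:=\sum_{t\le n}\bar\sigma_t^2$.

We put $L:=\lceil10\ln(2n)\rceil$ and call an event *negligible* if its probability is $O(n^{-4})$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides polylogarithmic factors, which we have not optimized.

## 2 A Universal Confidence Set

We use the bounded noise model of Jun and Kim (2024).

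**Assumption 1.** The environment is centered, all its noise laws are supported on $[-R,R]$, and the learner knows $R>0$.

Our starting point is the choice of weights. Least squares gives the mean of $m$ samples the weight $m$, which is natural when all samples have the same variance. When only the total variance is controlled, the natural object is the *sum* of the $m$ noise terms. Its second moment is the variance spent on those samples, and these amounts add up to the total however they are spread. This suggests the weight $m^2$.

**Proposed confidence set.** Split the pulls of each arm $x$ into batches. Batch $i\ge0$ consists of pulls number $2^i,\ldots,2^{i+1}-1$ of $x$, and $z_{x,i}$ denotes its average reward. Define
$$W_t(g):=\sum_{(x,i)\text{ completed by round }t}4^i\big(z_{x,i}-g(x)\big)^2,\qquad \mathcal C_t(V):=\{g\in\mathcal F:W_t(g)\le V\}.$$

**Theorem 1.** *Under Assumption 1, outside a negligible event,*
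$$\forall t\le n,\qquad f\in\mathcal C_t\big(50L(\Lambda_t+R^2L)\big).$$

The radius can be made observable by *double pulls*. Pull each chosen arm twice, obtaining $y$ and $y'$, and treat $(y+y')/2$ as a single reward. Let $\hat Q$ be the running sum of $q:=(y-y')^2/4$. We show in Appendix A.1 that, outside a negligible event, at all times
$$W(f)\le\beta:=150L(\hat Q+R^2L)\le300L^2(R^2+\Lambda). \tag{2}$$

This set appears wasteful, because it forgets that the errors on different arms are centered and tend to cancel. Self-normalized inequalities and covering arguments exist to exploit that cancellation. To measure the loss, we compare two minimax problems.

- An environment is *$V$-admissible* if $W_n(f)\le V$ on every play. It need not be centered. Let $D_n(V)$ be the minimax expected regret over $f\in\mathcal F$ and $V$-admissible environments.
- Let $M_n(V)$ be the minimax expected regret over $f\in\mathcal F$ and centered environments with $\sum_{t\le n}\eta_t^2\le V$ on every play. These environments have range at most $\sqrt V$ and $\mathbb E\Lambda\le V$.

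The first problem makes no probabilistic assumption on the rewards. We now show that it is essentially no harder than the second.

**Proposed reduction.** Algorithm 1 turns adversarial rewards into centered ones. It answers a request with the latest batch average, and occasionally checks that answer against larger batches. The discrepancies are importance weighted, as in randomized multilevel estimators (McLeish, 2011; Rhee and Glynn, 2015).

Two facts make this work against an adversary. It must produce each batch without knowing whether a further check follows, so the answer is unbiased. Moreover, a batch of size $2^i$ receives the importance weight $2^i$, so the squared noise that we create is of the order of the adversary's own contribution to $W_n(f)$.

> **Algorithm 1** (Roulette)
>
> **Input:** an $n$-round learner $\mathcal A$. Set $H:=\lceil\log_2(n+1)\rceil$.
>
> Until $n$ pulls have been made, serve each request of $\mathcal A$ for an arm $x$ as follows.
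> 1. If $x$ has now been requested more often than it has been pulled, pull its next batch.
> 2. Let $\ell$ be the last completed batch of $x$, and set $Y\leftarrow z_{x,\ell}$.
> 3. For $i=\ell+1,\ldots,H$: toss a coin with success probability $2^{-i}$ if $i=\ell+1$, and $1/2$ otherwise. On failure, go to step 4. On success, pull batch $i$ and set $Y\leftarrow Y+2^i(z_{x,i}-z_{x,i-1})$.
> 4. Give the reward $Y$ to $\mathcal A$.

**Theorem 2.** *Fix $f$ and $V>0$. Suppose that $\mathcal A$ has expected regret at most $r$ on $f$ in every centered environment with $\sum_t\eta_t^2\le11(H+1)V$ on every play. Then Algorithm 1 has expected regret at most $(H+2)r$ on $f$ in every $V$-admissible environment.*

The statement holds for each $f$ separately, so it also transfers gap-dependent bounds.

**Proposed bandit algorithm.** For the opposite direction, let $V_j:=150L^2R^22^j$. In epoch $j=0,1,\ldots$, discard all data and start a learner whose regret against $V_j$-admissible environments is at most $D_n(V_j)+1$. Serve its requests by double pulls, and end the epoch as soon as $\beta>V_j$. Together, the two directions give our first main result.

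**Theorem 3.** *The following statements hold for every class $\mathcal F$.*

*(a) Under Assumption 1, the algorithm above satisfies*
$$\mathbb E\,\mathrm{Reg}_n\lesssim L^2\big(1+\mathbb E\,D_n(R^2+\Lambda)\big).$$

*(b) For every $V>0$,*
$$L^{-3/2}D_n(V)\lesssim M_n(V)\lesssim L^2\big(1+D_n(V)\big).$$

*(c) Let $A^*$ be the infimum of all $A$ for which some algorithm guarantees $\mathbb E\,\mathrm{Reg}_n\le A\,\mathbb E\sqrt{R^2+\Lambda}$ under Assumption 1. Then*
$$L^{-3/2}D_n(R^2)\lesssim RA^*\lesssim L^2\big(1+D_n(R^2)\big).$$

Thus no class-specific concentration inequality can improve a bound of the form (1) by more than logarithmic factors over what Theorem 1 already permits. The theorem does not say that optimism is always the best way to use the set. It also concerns bounds in terms of $R^2+\Lambda$, and a bound that treats the two terms separately can have a smaller coefficient on $\sqrt\Lambda$. Section 3 studies bounds of that kind.

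**Eluder dimension.** Upper bounds on $D_n$ can be proved without any probability. Let $d_E(\epsilon)$ be the eluder dimension of Russo and Van Roy (2013), recalled in Appendix A.4.

**Corollary 4.** *For $\epsilon\in[1/n,1]$, we have $D_n(V)\lesssim\epsilon n+L\,d_E(\epsilon)(1+\sqrt V)$. Hence, under Assumption 1,*
$$\mathbb E\,\mathrm{Reg}_n=\tilde O\Big(1+d_E(1/n)\,\mathbb E\sqrt{1+R^2+\Lambda}\Big).$$

On a fixed arm set, this recovers (1) in expectation. It also removes $\log|\mathcal F|$ from the bound $\tilde O(d_E\sqrt{\Lambda\log|\mathcal F|}+d_E\log|\mathcal F|)$ of Jia et al. (2024) and Pacchiano (2025), whose results do allow contexts.

**Other noise models.** A learner with regret $r$ against $V$-admissible environments has regret at most $r+n\,\mathbb P(W_n(f)>V)$ in *any* environment (Appendix A.3). By Theorem 2, every guarantee like (1) therefore extends beyond martingale noise, provided a valid $V$ is supplied. For example, corruptions of total size $C$ increase $\sqrt{W_n(f)}$ by at most $C$.

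As another example, suppose that each arm has its own sequence of independent $\sigma$-sub-Gaussian noise terms, but that the sequences of different arms are arbitrarily dependent. This happens in Bayesian optimization when all configurations are evaluated on the same list of random seeds. For finite $\mathcal X$, a union bound over batches shows that $V=O(\sigma^2n\log(n|\mathcal X|))$ is valid.

## 3 The Price of Adaptation

We now ask what can be obtained from algorithms that must be told the noise level. Let $\mathcal E:=\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$.

**Assumption 2.** For each $\epsilon\in\mathcal E$ we are given an integer $N_\epsilon\ge1$ and a level $0<s_\epsilon\le\epsilon\sqrt{N_\epsilon}$. If $N_\epsilon\le n$, we are also given an algorithm $\mathcal B_\epsilon$. Its expected regret over $N_\epsilon$ rounds is at most $\epsilon N_\epsilon/8$, for every $f\in\mathcal F$ and every centered environment with noise bounded by $s_\epsilon$.

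Nothing is assumed about how $\mathcal B_\epsilon$ works. In particular, it may be any algorithm that takes a sub-Gaussian parameter as input.

The obvious approach answers each query of $\mathcal B_\epsilon$ by averaging many pulls. However, the environment sees which arm is being repeated and can spend all its variance on one query. Our remedy is exponential backoff. When a query looks noisy, we hide its remaining pulls at random times among pulls of an arm already known to be good. To disturb that query further, the environment must add variance in many rounds, and $\bar\Lambda$ counts all of them.

**Proposed bandit algorithm.** We first amplify $\mathcal B_\epsilon$ into a procedure $\mathcal P_\epsilon$. It runs $L$ fresh copies of $\mathcal B_\epsilon$ in turn. From each run it picks the arm of a uniformly random round as a candidate. It then queries each candidate $32LN_\epsilon$ times and outputs the one with the best average. In total it makes $J_\epsilon:=(L+32L^2)N_\epsilon$ queries. Algorithm 2 serves these queries.

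> **Algorithm 2** (Backoff)
>
> Start with an arbitrary incumbent arm $b$. For each $\epsilon\in\mathcal E$ in decreasing order, set $s=s_\epsilon$, $J=J_\epsilon$ and $v=R^2$, and make attempts as follows.
> 1. Set $m=\lceil5L\sqrt v/s\rceil$. If $mJ>n$, pull $b$ in all remaining rounds.
> 2. Start a fresh copy of $\mathcal P_\epsilon$. When its $k$-th query is the arm $x$, set $w_k=1$ and repeat the following $m$ times.
>    - In each round, *accept* with probability $1/w_k$. Pull $x$ in accepted rounds and $b$ in the others. Continue until two rounds are accepted, with rewards $y,y'$.
>    - Set $w_k\leftarrow w_k(1+q/v)$, where $q=(y-y')^2/4$.
>    - If $\sum_{k'\le k}(w_{k'}-1)>J$, *abort*: double $v$ and return to step 1.
>
>    Answer the query with the average of its $2m$ accepted rewards.
> 3. Replace $b$ by the output of $\mathcal P_\epsilon$ and move to the next $\epsilon$.
>
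> After the last $\epsilon$, pull $b$ in all remaining rounds.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_n\lesssim1+L^6\,\mathbb E\max_{\epsilon\in\mathcal E}\epsilon\min\{n,T_\epsilon\},$$
*where*
$$T_\epsilon:=N_\epsilon+\frac{N_\epsilon R+\min\big\{\sqrt{N_\epsilon\bar\Lambda},\;N_\epsilon\sqrt\Lambda\big\}}{s_\epsilon}.$$

The theorem allows arbitrary rates, including nonparametric ones. For square-root rates it takes the following form.

**Corollary 6.** *Let $A,B\ge1$. Suppose that for every $s>0$ and $N\le n$, some algorithm has expected regret at most $As\sqrt N+B$ over $N$ rounds under centered noise bounded by $s$. Then, under Assumption 1, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_n\lesssim L^6\Big(\mathbb E\min\big\{A\sqrt{\bar\Lambda},\,(A^2B\Lambda n)^{1/3}\big\}+(A^2BR^2n)^{1/3}+B\Big).$$

The leading coefficient $A$ is preserved up to logarithms. So is computational efficiency, since Algorithm 2 advances a base algorithm at most once per round and otherwise keeps only scalar statistics.

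**Sub-Gaussian noise.** Suppose instead that the noise is $\sigma_*^2$-sub-Gaussian and only $\sigma_0\ge\sigma_*$ is known, as in the first setting of Jun and Kim (2024). Take $R=2\sigma_0\sqrt L$, so that $\mathbb E[|\eta_t|\mathbf 1\{|\eta_t|>R\}]\le Re^{-L}$ conditionally on the past. By Lemma 12, outside a negligible event the environment agrees with one that satisfies Assumption 1 and has $\bar\Lambda\le2n\sigma_*^2+R^2$. Since regret never exceeds $n$, Corollary 6 gives
$$\mathbb E\,\mathrm{Reg}_n=\tilde O\big(A\sigma_*\sqrt n+(A^2B\sigma_0^2n)^{1/3}+B\big).$$
The specified level $\sigma_0$ no longer multiplies $\sqrt n$.

**Lower bounds.** Both cube-root terms are unavoidable, even for classes that are easy under *all* noise of known variance.

**Theorem 7.** *For every $A\ge1$ and every integer $B\ge1$ there is a class $\mathcal F_{A,B}$, independent of the horizon, with the following properties.*

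*(a) For every $\sigma\ge0$ and $N$, some algorithm has expected regret $O(\log^3(2ABN))\,(A\sigma\sqrt N+B)$ over $N$ rounds in every centered environment with variances at most $\sigma^2$.*

*(b) Let $\kappa\ge1$ and suppose $\rho^*:=(A^2Bn/(16\kappa^2))^{1/3}\ge4AB$. Suppose an algorithm has expected regret at most $\kappa A\sqrt{\bar\Lambda}+r$ whenever each arm has a fixed centered noise law on $[-1,1]$. Then $r\ge\rho^*/16$.*

*(c) Let $B=1$, $n\ge A^2$ and $1\le V\le A\sqrt n/64$. Every algorithm has expected regret at least $(A^2Vn)^{1/3}/256$ on some instance that satisfies Assumption 1 with $R=1$ and has $\Lambda\le V$ on every play.*

Part (b) shows that inflating the leading term by a polylogarithmic factor does not remove the $n^{1/3}$ term. Part (c) shows that $\bar\Lambda$ cannot be replaced by $\Lambda$ in the leading term. Finally, changing arm sets can rule out any gain from small variance.

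**Proposition 8.** *For every $n$ there is a class, with arm sets that change only during the first $O(\log n)$ rounds, for which the following holds. Given a variance bound $\sigma^2$, regret $\tilde O(\sigma\sqrt N+1)$ is attainable for every $N\le n$. Yet every algorithm has expected regret at least $\sqrt n/8$ on some instance with $R=1$ and $\bar\Lambda\le1$, where $\bar\sigma_t^2$ ranges over the arms offered in round $t$.*

## 4 Related Work

**Variance-adaptive bandits.** For linear bandits, unknown variances were treated by Zhang et al. (2021), Kim et al. (2022), Zhao et al. (2023) and Jun and Kim (2024). Zhao et al. (2026) obtain sample complexities finer than total-variance bounds on fixed arm sets. Dai et al. (2023) give a black-box conversion from variance-adaptive linear algorithms to sparse ones. Their base algorithm must already be adaptive, whereas ours need not be. Iwazaki and Takeno (2025) study kernel bandits with time-varying variance proxies that are given to the learner.

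**General hypothesis classes.** The closest works are those of Jia et al. (2024), Pacchiano (2025) and Ye et al. (2025), which bound regret through the eluder dimension and the size of the class. Our $\bar\Lambda$ and $\Lambda$ correspond to the weak and strong adversaries of Jia et al. They also show that contextual problems can force $\sqrt n$ regret at small total variance. Proposition 8 is a version of that phenomenon measured against a known-variance benchmark.

For arbitrary classes, Foster et al. (2021) bound regret from both sides up to an estimation term. Hanneke and Wang (2024) characterize learnability under arbitrary noise, and Brukhim et al. (2025) compare noisy with noise-free query complexity. Informative arms like those in Theorem 7 appear in the last two works. Hiding a mean in a rare event is a standard obstacle to adaptation (Hadiji and Stoltz, 2023; Genalti and Metelli, 2026).

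**Techniques.** Theorem 1 is a dimension-free martingale inequality of the kind due to Pinelis (1994), and we prove it by an induction like the one in Jun and Kim (2024). The new point is that this inequality suffices for every class. Donoho (1994) related random and adversarial noise for the estimation of linear functionals over convex sets. Theorem 3 is an equivalence of that type for sequential problems without convexity. The estimator in Algorithm 1 is due to McLeish (2011) and Rhee and Glynn (2015), and Asi et al. (2021) use it to remove bias from optimization oracles. Exponential backoff comes from networking (Metcalfe and Boggs, 1976).

## 5 Conclusion

On a fixed arm set, a variance-adaptive bound like (1) is equivalent to robustness against one explicit family of adversarial errors. Not every easy class has this robustness, but every class with square-root regret at known noise levels can adapt at an additive cost of order $n^{1/3}$.

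Several questions remain. First, $D_n$ is the value of a game, and it would be useful to compute it, with efficient strategies, for classes such as concave functions. Second, our $n^{1/3}$ price is a worst case over classes, and a class-by-class description that separates $R$ from $\Lambda$ is open. Finally, we do not know which properties of changing arm sets, beyond those already captured by the eluder dimension, allow adaptation.

## References

- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. On the hardness of bandit learning. arXiv:2506.14746, 2025.
- Dai, Y., Wang, R., and Du, S. S. Variance-aware sparse linear bandits. ICLR, 2023.
- Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
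- Genalti, G. and Metelli, A. M. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- Hadiji, H. and Stoltz, G. Adaptation to the range in K-armed bandits. *JMLR*, 2023.
- Hanneke, S. and Wang, K. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.
- Iwazaki, S. and Takeno, S. Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363, 2025.
- Jia, Z., Qian, J., Rakhlin, A., and Wei, C.-Y. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
- Jun, K.-S. and Kim, J. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. ICML, 2024.
- Kim, Y., Yang, I., and Jun, K.-S. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. NeurIPS, 2022.
- McLeish, D. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
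- Metcalfe, R. M. and Boggs, D. R. Ethernet: Distributed packet switching for local computer networks. *Communications of the ACM*, 1976.
- Pacchiano, A. Second order bounds for contextual bandits with function approximation. ICLR, 2025.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- Ye, C., Jin, Y., Agarwal, A., and Zhang, T. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.
- Zhang, Z., Yang, J., Ji, X., and Du, S. S. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. NeurIPS, 2021.
- Zhao, H., He, J., Zhou, D., Zhang, T., and Gu, Q. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. COLT, 2023.
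- Zhao, H., Jin, T., Wang, W., Tan, V. Y. F., Xu, P., and Gu, Q. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.

# Appendix

Several proofs let a run continue beyond round $n$. Since gaps are nonnegative, this can only increase the regret. We extend a centered environment by zero noise, which leaves $\Lambda$ and $\bar\Lambda$ unchanged. We extend an admissible environment *exactly*: the rewards are chosen so that every batch completed from then on has average $f(x)$. This leaves $W(f)$ unchanged.

## A Details for the Universal Confidence Set

### A.1 Proof of Theorem 1 and of (2)

Assign orthonormal vectors to the batches, and let $e_u$ be the vector of the batch containing round $u$. It is determined before $\eta_u$ is drawn. With $S_t:=\sum_{u\le t}\eta_ue_u$, we have $W_t(f)\le\|S_t\|^2$ and
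$$\|S_t\|^2=\sum_{u\le t}\eta_u^2+2\sum_{u\le t}\eta_u\langle S_{u-1},e_u\rangle. \tag{3}$$
By Lemma 11(i), with probability at least $1-e^{-L}$,
$$\forall t,\qquad\sum_{u\le t}\eta_u^2\le2\Lambda_t+R^2L. \tag{4}$$

Fix $v\ge R^2L$. Let $\Gamma:=25vL$ and $a_u:=\langle S_{u-1},e_u\rangle\mathbf 1\{\|S_{u-1}\|^2\le\Gamma\}$. Apply Lemma 11(ii) to $\eta_ua_u$ with $\theta=\sqrt{L/(\Gamma v)}\le1/(R\sqrt\Gamma)$. With probability at least $1-e^{-L}$, every $t$ with $\Lambda_t\le v$ satisfies
$$\sum_{u\le t}\eta_ua_u\le2\sqrt{\Gamma vL}=10vL.$$
Suppose $\Lambda_t\le v$ and $\|S_u\|^2\le\Gamma$ for all $u<t$. Then (3) and (4) give $\|S_t\|^2\le3v+20vL\le\Gamma$. By induction, $\|S_t\|^2\le25vL$ whenever $\Lambda_t\le v$.

Take a union bound over $v=2^jR^2L$ with $0\le j\le\lceil\log_2n\rceil$. The smallest such $v$ that is at least $\Lambda_t$ is at most $2\Lambda_t+R^2L$. This proves Theorem 1.

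Now consider a double pull with noise terms $\eta,\eta'$. Given the past, $\mathbb E[\eta\eta']=0$, so $\bar\eta:=(\eta+\eta')/2$ satisfies
$$\mathbb E\bar\eta=0,\qquad\mathbb E\bar\eta^2=\mathbb Eq,\qquad 0\le q\le\tfrac12(\eta^2+\eta'^2)\le R^2. \tag{5}$$
By Lemma 11(i), the conditional variances of the averaged rewards sum to at most $2\hat Q+2R^2L$. Theorem 1, applied to the averaged rewards, gives $W(f)\le\beta$. By (4) and (5), $\hat Q\le\Lambda+R^2L$, which gives the second inequality in (2). ∎

### A.2 Proof of Theorem 2

Extend the environment exactly and let Algorithm 1 serve all $n$ requests of $\mathcal A$. By step 1, each arm is pulled at least as often as it is requested, so this run contains the first $n$ real rounds. Batch $H$ of any arm is completed after round $n$, so $z_{x,H}=f(x)$ whenever it is pulled. Algorithm 1 and the extended environment together form an environment for $\mathcal A$, and we check its properties.

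*It is centered.* Condition on everything up to the end of step 2 of a request. Generate in advance the averages $z_{x,\ell+1},\ldots,z_{x,H}$ that would arise if all coins in step 3 succeeded. They are independent of the coins, and the actual run reveals a prefix of them. Batch $i$ is revealed with probability $2^{-i}$. Therefore
$$\mathbb EY=\mathbb E\Big[z_{x,\ell}+\sum_{i=\ell+1}^H(z_{x,i}-z_{x,i-1})\Big]=f(x).$$

*Its noise is small.* Put $E_{x,i}:=2^i(z_{x,i}-f(x))$ for completed batches, so that $\sum_{x,i}E_{x,i}^2\le V$. If step 3 pulls batches $\ell+1,\ldots,I$, then
$$Y-f(x)=2^{-\ell}E_{x,\ell}+\sum_{i=\ell+1}^I(E_{x,i}-2E_{x,i-1}).$$
There are at most $H+1$ terms, so
$$(Y-f(x))^2\le(H+1)\Big[4^{-\ell}E_{x,\ell}^2+\sum_{i=\ell+1}^I(E_{x,i}-2E_{x,i-1})^2\Big].$$
Sum this over all requests. A pair $(x,\ell)$ is used in step 2 fewer than $2^{\ell+1}$ times, so the first terms in the bracket contribute at most $2V$. A pair $(x,i)$ is pulled in step 3 at most once. By the triangle inequality in $\ell_2$, the remaining terms contribute at most $(\sqrt V+2\sqrt V)^2=9V$. The total is at most $11(H+1)V$ on every play.

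By the hypothesis on $\mathcal A$, the gaps of the $n$ requested arms sum to at most $r$ in expectation.

*The real regret is comparable.* Step 1 pulls batch $i$ of $x$ only at the $2^i$-th request of $x$. So it pulls $x$ at most twice as often as $x$ is requested. Given a request, step 3 makes $\sum_{i=\ell+1}^H2^i2^{-i}\le H$ pulls of $x$ in expectation. The expected real regret is therefore at most $(H+2)r$. ∎

### A.3 Proof of Theorem 3

The function $D_n$ is nondecreasing, and it grows at most like a square root.

**Lemma 9.** *For $c\ge1$ and $V>0$, we have $D_n(cV)\le4\sqrt c\,D_n(V)$.*

*Proof.* Choose an integer $k\ge0$ with $\sqrt c\le2^k\le2\sqrt c$. We simulate a learner $\mathcal D$ in a $cV$-admissible environment, extended exactly. When $\mathcal D$ opens its batch $i$ of an arm $x$, pull $x$ until the real batch $i+k$ is complete. Answer all requests in that batch of $\mathcal D$ with $z_{x,i+k}$.

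The value of $W(f)$ seen by $\mathcal D$ is at most $4^{-k}cV\le V$. Each arm is pulled at least as often as it is requested, and at most $2^{k+1}$ times as often. So the real regret is at most $4\sqrt c$ times the regret of $\mathcal D$ in a $V$-admissible environment. ∎

We also use the following *truncation* of an arbitrary environment. Forward its rewards until the next one would make $W(f)>V$, and from then on choose the rewards exactly. The result is $V$-admissible, and it agrees with the original environment as long as $W(f)\le V$. This proves the bound $r+n\,\mathbb P(W_n(f)>V)$ stated in Section 2.

*Part (a).* Since $\hat Q\le nR^2$, there are $O(L)$ epochs. Outside a negligible event, (2) holds in all of them.

Condition on the start of epoch $j$, and truncate the environment of double pulls at $V_j$. When (2) holds, we have $W(f)\le\beta\le V_j$ before each request of the epoch. The requests of the epoch are then a prefix of those made in the truncated environment. Apart from the negligible event, the epoch therefore contributes at most $2(D_n(V_j)+1)$ to the conditional expected regret.

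When (2) holds, epoch $j$ starts only if $V_j\le600L^2(R^2+\Lambda)$. By Lemma 9, each epoch that starts has $D_n(V_j)\lesssim L\,D_n(R^2+\Lambda)$. Since $D_n\le n$, the negligible event contributes $O(1)$. Summing over epochs proves (a).

*Part (b).* Let $c=11(H+1)$. Lemma 9 and Theorem 2 give
$$D_n(V)\le4\sqrt c\,D_n(V/c)\le4\sqrt c\,(H+2)M_n(V).$$
For the other inequality, note that Lemma 9 gives
$$D_n(R^2+\Lambda)\le4D_n(R^2)\,\frac{\sqrt{R^2+\Lambda}}R. \tag{6}$$
An environment in the definition of $M_n(V)$ satisfies Assumption 1 with $R=\sqrt V$, and it has $\mathbb E\sqrt{R^2+\Lambda}\le\sqrt2R$. Now apply (a) and (6).

*Part (c).* The last observation gives $M_n(R^2)\le\sqrt2RA^*$, so the lower bound follows from (b). The upper bound follows from (a), (6) and $1\le\sqrt{R^2+\Lambda}/R$. ∎

### A.4 Proof of Corollary 4

The eluder dimension $d_E(\epsilon)$ is the greatest length of a sequence of arms $a_1,a_2,\ldots$ with the following property for some $\alpha\ge\epsilon$. For each $k$ there are $g,g'\in\mathcal F$ with
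$$\sum_{l<k}(g(a_l)-g'(a_l))^2\le\alpha^2\qquad\text{and}\qquad g(a_k)-g'(a_k)>\alpha.$$

We describe a learner for $V$-admissible environments. The upper and lower values of an arm $x$ are the supremum and infimum of $g(x)$ over the current set $\mathcal C_t(V)$, which contains $f$. Their difference is the width of $x$. Initially all arms are active.

Run phases $\alpha=1,1/2,\ldots$ while $\alpha\ge\epsilon$. In phase $\alpha$, let $i\ge0$ be the least integer with $2^i\ge2\sqrt V/\alpha$. While some active arm has width above $\alpha$, select it and pull it until its batch $i$ is complete. Then deactivate each arm whose upper value is below the lower value of some active arm.

An optimal arm always stays active, and every survivor of phase $\alpha$ has gap at most $2\alpha$. So the arms pulled in phase $\alpha$ have gap at most $4\alpha$.

For $g,g'\in\mathcal C_t(V)$, the sum of $(g-g')^2$ over arms with batch $i$ complete is at most $4V/4^i\le\alpha^2$. Hence the arms selected in one phase form a sequence as in the definition, and there are at most $d_E(\epsilon)$ of them. Each is pulled at most $2^{i+1}\le2+8\sqrt V/\alpha$ times. A phase thus costs $O(d_E(\epsilon)(1+\sqrt V))$, and there are at most $L$ phases.

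Afterwards, pull any active arm, at a cost of at most $4\epsilon n$. This proves the bound on $D_n$. The regret bound follows from Theorem 3(a). ∎

## B Details for the Price of Adaptation

### B.1 Proof of Theorem 5

We drop the subscript $\epsilon$ from $N$, $s$ and $J$.

**Lemma 10.** *In every centered environment with noise bounded by $s$, the gaps of the $J$ queries of $\mathcal P_\epsilon$ sum to at most $\epsilon J/8$ in expectation. The output has gap at most $\epsilon$ with probability at least $1-3Le^{-L}$.*

*Proof.* Given the earlier runs, each run has expected regret at most $\epsilon N/8$, so its candidate has expected gap at most $\epsilon/8$. This gives the first claim.

By Markov's inequality, all $L$ candidates have gap above $\epsilon/2$ with probability at most $4^{-L}$. By Azuma's inequality and $s^2\le\epsilon^2N$, each candidate's average is within $\epsilon/4$ of its mean except with probability $2e^{-L}$. The second claim follows. ∎

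Fix an attempt $(\epsilon,v)$ with $mJ\le n$, and condition on its start. We call the two accepted rounds of one repetition a *pair*.

**Step 1: the answers are accurate and unbiased.** An abort depends on the noise, so we do not condition on its absence. Instead we define a *virtual run* of $\mathcal P_\epsilon$ that always makes all $J$ queries. Pairs that are skipped because of an abort are assigned $\bar\eta=q=0$. A query for $x$ receives the answer $f(x)+\zeta$, where $\zeta$ is the average of $\bar\eta$ over its $m$ pairs. The real attempt is a prefix of the virtual run, and the two coincide if there is no abort.

Whether a pair is performed is decided before it begins. Each acceptance coin is tossed before the noise of its round is drawn. Hence (5) holds for every pair, and $\zeta$ has mean zero given the start of the query.

Since $q\le R^2\le v$, an update at most doubles $w_k$. Thus $w_k\le2(J+1)\le4n$ at all times. Using $2^z\le1+z$ on $[0,1]$, the pairs of one query satisfy
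$$\sum q\le v\log_2w_k\le vL.$$
By Lemma 11(i), the conditional variances of their $\bar\eta$ sum to at most $4vL$, except with probability $e^{-L}$. Apply Lemma 11(ii) to both signs with $\theta=1/\sqrt v$. With probability at least $1-3e^{-L}$,
$$|\zeta|\le\frac{5L\sqrt v}m\le s.$$

Since $|\zeta|\le R$ and $3R\le ms$, we get $\mathbb E[|\zeta|\mathbf 1\{|\zeta|>s\}]\le me^{-L}s$. Use Lemma 12 to couple each error with a centered one bounded by $s$, and use zero noise after the first disagreement. The virtual run then agrees with a run in a centered environment bounded by $s$, except with probability $3Jme^{-L}\le3ne^{-L}$.

By Lemma 10, the gaps of the virtual queries sum to at most $\epsilon J/8+3Jne^{-L}$ in expectation. The attempt completes with an output of gap above $\epsilon$ with probability at most $3(L+n)e^{-L}$.

**Step 2: the regret of an attempt.** For a round $t$ of the attempt, let $w(t)$ be the weight in use and let $\xi_t$ indicate acceptance. Then $w(t)\xi_t$ has conditional mean $1$, so the expected duration of the attempt is $\mathbb E\sum_tw(t)\xi_t$.

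Let $\hat w_k$ be the largest weight used in query $k$. A weight is used only if the abort test has not fired, so $\sum_k(\hat w_k-1)\le J$. Hence
$$\sum_tw(t)\xi_t\le2m\sum_k\hat w_k\le4mJ.$$
Suppose $\Delta(b)\le2\epsilon$. The rounds that are not accepted cost at most $8\epsilon mJ$ in expectation. Each query has at most $2m$ accepted rounds, so by Step 1 the accepted rounds cost at most $\epsilon mJ+6n^2e^{-L}$. The attempt therefore costs at most $9\epsilon mJ+6n^2e^{-L}$.

**Step 3: an abort certifies large variance.** Each pair increases $w_k$ by $w_kq/v$. By (5), an abort implies
$$2Jv<\sum_tw(t)\xi_t\eta_t^2.$$
The summands lie in $[0,2JR^2]$. The environment fixes its laws before the coin $\xi_t$ is tossed, so their conditional means are at most $\bar\sigma_t^2$. By Lemma 11(i), the sum is at most $2\bar\Lambda+2JR^2L$ except with probability $e^{-L}$. This gives $v<\bar\Lambda/J+R^2L$.

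An abort also implies $\prod_kw_k\ge1+\sum_k(w_k-1)>2$. Summing over all pairs of the attempt, $\sum q/v>\ln2>1/2$. By (5),
$$v<\sum_{t\le n}\eta_t^2. \tag{7}$$
When (4) holds, this gives $v<2\Lambda+R^2L$.

**Step 4: summing up.** By (7), an attempt can abort only if $v<nR^2$. So there are $O(L^2)$ possible values of $(\epsilon,v)$. By Steps 1 and 3, the following hold outside a negligible event. The incumbent has gap at most $2\epsilon$ throughout the attempts for $\epsilon$, and every $(\epsilon,v)$ that is reached satisfies
$$v\le4\min\{\bar\Lambda/J,\Lambda\}+2R^2L.$$
Since $J\le33L^2N$, this implies $mJ\le J+5LJ\sqrt v/s\lesssim L^4T_\epsilon$.

If $mJ>n$, the algorithm commits to $b$ at a cost of at most $2\epsilon n$. Otherwise Step 2 applies. In both cases, we may charge $9\epsilon\min\{n,mJ\}+6n^2e^{-L}$ to each $(\epsilon,v)$ that is reached. The rounds after the last $\epsilon$ cost at most $1$, and the negligible event contributes $O(1)$. Summing the $O(L^2)$ charges proves the theorem. ∎

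### B.2 Proof of Corollary 6

Take $N_\epsilon=\lceil16B/\epsilon\rceil$ and $s_\epsilon=\epsilon\sqrt{N_\epsilon}/(16A)$. Then $As_\epsilon\sqrt{N_\epsilon}+B\le\epsilon N_\epsilon/8$, so Assumption 2 holds. Moreover,
$$\epsilon T_\epsilon\lesssim B+AR\sqrt{B/\epsilon}+A\min\big\{\sqrt{\bar\Lambda},\sqrt{B\Lambda/\epsilon}\big\}.$$
Apply Theorem 5 and the inequality $\min\{\epsilon n,c/\sqrt\epsilon\}\le(c^2n)^{1/3}$. ∎

### B.3 Proof of Theorem 7

**The class.** A *scale* is an integer $j\ge1$ with $\epsilon_j:=A^2\gamma_j^2/B\le1/2$, where $\gamma_j:=2^{-j}$. Let $k_j:=2j+\lceil\log_2B\rceil$. There is one *safe* arm, and each scale $j$ has the following further arms:

- $B$ groups of $k_j$ *probes* each;
- one *candidate* for each nonzero $a\in\{0,1\}^{k_j}$.

The function $f_0$ equals $1/2$ on the safe arm and $0$ elsewhere. The function $f_{j,g,a}$ differs from $f_0$ only at scale $j$. There, probe $i$ of group $g$ has mean $\gamma_ja_i$, and candidate $a$ has mean $1/2+\epsilon_j$. The class consists of $f_0$ and all $f_{j,g,a}$.

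Under $f_0$, every arm but the safe one has gap $1/2$. Under $f_{j,g,a}$, every arm but candidate $a$ has gap at least $\epsilon_j$.

**Part (a).** Test only the scales with $\epsilon_jN\ge A\sigma\sqrt N+B$. They satisfy $4^j\le A^2N$, so their number and each $k_j$ are $O(\log(2ABN))$. Estimate every probe of these scales with error less than $\gamma_j/2$ by Lemma 13, with total failure probability at most $1/N$. Then pull the decoded candidate, or the safe arm if there is none.

A tested scale takes $O(\log^2(2ABN))\,B(1+\sigma^2/\gamma_j^2)$ pulls, and
$$B\sigma^2/\gamma_j^2=A^2\sigma^2/\epsilon_j\le A\sigma\sqrt N.$$
If $f$ belongs to an untested scale, the safe arm costs less than $A\sigma\sqrt N+B$ in total. This proves (a).

**Part (b).** Choose $j$ with $\rho:=B2^j\in(\rho^*/2,\rho^*]$, and write $\gamma=\gamma_j$ and $\epsilon=\epsilon_j=A^2B/\rho^2$. Since $\rho>2AB$, the integer $j$ is a scale. Since $\rho\le\rho^*$, we have $\epsilon n\ge16\kappa^2\rho$.

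Suppose $r\le\rho/8$. On $f_0$ without noise, the algorithm makes at most $\rho/4$ pulls of unsafe arms in expectation. So some group $g$ of scale $j$ receives at most $\rho/(4B)=1/(4\gamma)$ pulls in expectation. There are at least $\rho$ candidates at this scale, so some candidate $a$ is pulled with probability at most $1/4$.

Now take $f_{j,g,a}$, with Bernoulli rewards on the probes of group $g$ and no other noise. Couple the two runs. They agree until one of these probes pays $1$ or candidate $a$ is pulled. This happens with probability at most $1/4+1/4$, so the expected regret is at least $\epsilon n/2$.

On the other hand, $\bar\Lambda\le\gamma n$ and $A^2\gamma=\epsilon\rho$. The assumed guarantee is therefore at most
$$\kappa\sqrt{\epsilon n\rho}+\rho/8\le\epsilon n/4+\epsilon n/128<\epsilon n/2.$$
This is a contradiction, so $r>\rho/8\ge\rho^*/16$.

**Part (c).** Let $T^*:=(A^2Vn)^{1/3}$. The hypotheses give $T^*\ge16V$ and $T^*\ge A\sqrt V$. Choose $\gamma=2^{-j}$ with $\sqrt V/(8\gamma)\in(T^*/2,T^*]$, and put $T:=\lfloor\sqrt V/(8\gamma)\rfloor$ and $u:=2V/T$. Then $\gamma<1/(4A)$, so $j$ is a scale. Also,
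$$T\ge T^*/4\ge4V,\qquad\gamma\le u\le1/2,\qquad\epsilon_jn\ge T^*/64.$$

The environment adds noise only to the first $T$ pulls of probes of scale $j$. Such a pull, if its mean is $\mu\in\{0,\gamma\}$, pays $-1/2$, $0$ or $1/2$ with probabilities $u-\mu$, $1-2u$ and $u+\mu$. The noise is bounded by $1$, and $\Lambda\le Tu/2=V$.

If the expected regret on $f_0$ exceeds $T/8$, we are done. Otherwise the algorithm makes at most $T/4$ pulls of unsafe arms in expectation. There are $4^j-1\ge T$ candidates at scale $j$, so some candidate $a$ is pulled with probability at most $1/4$. Let $E$ be the event that $a$ is never pulled and that the probes of scale $j$ are pulled at most $T$ times. By Markov's inequality, $E$ has probability at least $1/2$ under $f_0$.

Stop the transcript just before the reward of the first pull that violates $E$. Up to that point, $f_{j,1,a}$ and $f_0$ differ in at most $T$ reward laws. Each has Kullback–Leibler divergence at most its $\chi^2$-divergence, which is $2\gamma^2/u$. By the chain rule, the stopped transcripts have divergence at most $T^2\gamma^2/V\le1/64$.

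By Pinsker's inequality, $E$ has probability at least $1/4$ under $f_{j,1,a}$. The expected regret there is at least $\epsilon_jn/4\ge T^*/256$. ∎

### B.4 Proof of Proposition 8

Let $K=\lceil\sqrt n\rceil$ and $k=\lceil\log_2(K+1)\rceil$. A safe arm and candidates $1,\ldots,K$ are always offered. Probe $i\le k$ is offered only in round $i$. The function $f_0$ equals $1/2$ on the safe arm and $0$ elsewhere. The function $f_a$ changes the mean of candidate $a$ to $1/2+1/K$ and the mean of probe $i$ to $a_i/(4k)$, where $a_i$ is the $i$-th binary digit of $a$.

A learner who knows $\sigma$ has three options.

1. Pull the safe arm. The regret is at most $N/K$.
2. Estimate all candidates with error less than $1/4$ by Lemma 13, and then pull the best arm. The regret is $\tilde O(K(1+\sigma^2))$.
3. Decode $a$ from the probes, which fails with probability at most $64k^3\sigma^2$ by Chebyshev's inequality. Test the decoded candidate by Lemma 13, and use the safe arm if there is none or the test fails. The regret is $\tilde O(1+\sigma^2+\sigma^2N/K)$.

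For $\sigma\ge1$, take the better of options 1 and 2. For $\sigma<1$, take the better of options 2 and 3. In both cases the regret is $\tilde O(\sigma\sqrt N+1)$.

Now suppose that an algorithm has expected regret at most $K/8$ on $f_0$ without noise. Then some candidate $a$ is pulled with probability at most $1/4$. Take $f_a$ with Bernoulli probes and no other noise, so that $\bar\Lambda\le1/4$. Some probe pays $1$ with probability at most $1/4$. Coupling the two runs shows that $a$ is never pulled with probability at least $1/2$. The expected regret is then at least $n/(2K)\ge\sqrt n/4$. ∎

## C Utility Lemmas

The following facts are standard. We include the proofs to fix the constants.

**Lemma 11.** *Let $(Z_i)$ be an adapted sequence. Each inequality below holds for all $j$ simultaneously with probability at least $1-e^{-L}$.*

*(i) If $Z_i\in[0,c]$ has conditional mean $\mu_i$, then*
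$$\sum_{i\le j}Z_i\le2\sum_{i\le j}\mu_i+cL\qquad\text{and}\qquad\sum_{i\le j}\mu_i\le2\sum_{i\le j}Z_i+2cL.$$

*(ii) If $Z_i\in[-c,c]$ has conditional mean zero and conditional variance $\nu_i$, and $0<\theta\le1/c$, then*
$$\sum_{i\le j}Z_i\le\theta\sum_{i\le j}\nu_i+L/\theta.$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. On $[-1,1]$ we have $e^z\le1+z+z^2$. Hence the exponentials of $\sum(Z_i-2\mu_i)/c$, of $\sum(\mu_i/2-Z_i)/c$, and of $\sum(\theta Z_i-\theta^2\nu_i)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 12.** *Suppose $\mathbb E\zeta=0$ and $\mathbb E[|\zeta|\mathbf 1\{|\zeta|>s\}]\le\delta s$ with $\delta\le1/2$. Then some mean-zero law on $[-s,s]$ is within total variation distance $3\delta$ of the law of $\zeta$ and has variance at most $2\mathbb E\zeta^2+2\delta s^2$.*

*Proof.* We have $\mathbb P(|\zeta|>s)\le\delta$. The law of $\zeta$ given $|\zeta|\le s$ has a mean $\mu$ with $|\mu|\le2\delta s$, and its second moment is at most $2\mathbb E\zeta^2$. Mix it with the point mass at $-s\,\mathrm{sign}(\mu)$, giving that point the weight $|\mu|/(s+|\mu|)\le2\delta$. ∎

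**Lemma 13** (Median of means). *In a centered environment with variances at most $\sigma^2$, the mean of an arm can be estimated with error less than $\alpha$, with probability at least $1-\delta$, from $O((1+\sigma^2/\alpha^2)\log(2/\delta))$ pulls.*

*Proof.* Form $\ell$ consecutive groups of $\lfloor4\sigma^2/\alpha^2\rfloor+1$ pulls. Given the past, each group average has error at least $\alpha$ with probability at most $1/4$, by Chebyshev's inequality. By Azuma's inequality, at least half of the groups have such an error with probability at most $e^{-\ell/8}$. Take the median with $\ell=\lceil8\ln(2/\delta)\rceil$. ∎
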